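\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\FFVS}{\textsc{$\T$-Fair FVS}}
\newcommand{\FVC}{\textsc{$\T$-Fair VC}}

\title{Fair Feedback Vertex Set Parameterized by the Colour Budget:
A Short Proof of a Single-Exponential Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Fair Feedback Vertex Set}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When the cost of a solution falls on people, we may want it to be shared
among groups in a prescribed way. Akhtar, Madathil, Misra and Philip model
this by giving each vertex of an $n$-vertex graph a nonempty set of colours
from $\{1,\dots,t\}$, and asking for a solution with exactly $k_i$ vertices
of colour $i$. They show that this variant of \textsc{Feedback Vertex Set}
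is solvable in time single-exponential in $k=\sum_i k_i$.

We give a short, self-contained proof, with deterministic running time
$36^k(n+t)^{O(1)}$ for any number of colours. It rests on one observation.
In a graph of minimum degree at least two, group adjacent vertices of degree
two together and sort the resulting pieces by degree. Then every feedback
vertex set meets at least a seventh of some prefix of this order. The proof
needs no initial solution, no tree decomposition and no branching measure.
We also give short proofs of their bound for \textsc{Vertex Cover} and, for
fixed $t$, of their single-exponential bounds in terms of treewidth.
\end{abstract}

\section{Introduction}

Suppose that a town wants to close some junctions so that no loop of
residential streets remains open to traffic. The closed junctions must form
a \emph{feedback vertex set} of the street graph, that is, a set that meets
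every cycle. Each closure inconveniences some communities, and a smallest
solution may put the whole burden on one of them. The town could prevent
this by fixing in advance how many closures are to affect each community.

Akhtar, Madathil, Misra and Philip~\cite{AMMP} formalize such requirements
as follows.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
\textsc{$\T$-Fair Feedback Vertex Set} (\FFVS)\\
\textbf{Input:} An $n$-vertex graph $G$, a nonempty set
$c(v)\subseteq\{1,\dots,t\}$ of colours for each vertex $v$, and
nonnegative integers $\T=(k_1,\dots,k_t)$.\\
\textbf{Task:} Decide whether some feedback vertex set of $G$ is
\emph{$\T$-fair}, meaning that it has exactly $k_i$ vertices of colour $i$
for every $i$.
\end{minipage}}
\end{center}

The problem \FVC{} asks the same question about vertex covers. Throughout,
\[
 k=\sum_{i=1}^t k_i
 \qquad\text{and}\qquad
 K=\prod_{i=1}^t(k_i+1)\le 2^k .
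\]
Our main result is a new proof of the $2^{O(k)}n^{O(1)}$ bound
of~\cite[Theorem~5]{AMMP}. All our algorithms are deterministic, and the
constants in $O(\cdot)$ do not depend on $t$ unless we say that $t$ is
fixed.

\begin{theorem}\label{thm:main}
\FFVS{} can be solved in time $18^kK(n+t)^{O(1)}$, and hence in time
$36^k(n+t)^{O(1)}$.
\end{theorem}

The usual reduction rules discard vertices of degree at most two, and these
may be exactly the vertices needed to meet the budgets. We therefore choose
no vertices until the very end. We first guess at most $k$ disjoint sets
that the solution meets, and a counting argument shows that $7k$ bits are
enough to describe them. One coefficient of a polynomial then tells us
whether a $\T$-fair set meets them all. The whole proof is in
Section~\ref{sec:main}, and it uses only the conventions of
Section~\ref{sec:prelim}.

Polynomials also give short proofs of Theorems~1, 3 and~4 of~\cite{AMMP}.
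These are independent of the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:vc}
\FVC{} can be solved in time $O(n^2tK\cdot1.4656^k)$.
\end{theorem}

\begin{theorem}\label{thm:tw}
Given a nice tree decomposition of width $\omega$ with $\ell$ nodes,
\FFVS{} can be solved in time $32^{\omega}\ell K^2(n+t)^{O(1)}$, and \FVC{}
in time $O(2^\omega\ell(\omega+tK^2))$. For fixed $t$, both bounds are
$2^{O(\omega)}\ell\, n^{O(1)}$.
\end{theorem}

Two remarks help in comparing these bounds with~\cite{AMMP}. First, the
factor $\prod_i k_i^2$ written there vanishes when a budget is zero. We read
it as $K^2$, which is what the analysis there gives. Second, the last
sentence of Theorem~\ref{thm:tw} cannot hold for unbounded $t$ unless
$\mathsf{P}=\mathsf{NP}$: on edgeless graphs with all $k_i=1$, both problems
are \textsc{Exact Cover}. We do not revisit the kernel of~\cite{AMMP}.

\section{Related Work}

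The proof of Theorem~\ref{thm:main} in~\cite{AMMP} turns an approximate
feedback vertex set into a tree decomposition, and then applies the
rank-based method of Bodlaender et al.~\cite{BCKN}. Its table records the
colour counts of the remaining forest, so the degree of the polynomial in
that analysis grows with $t$.

The closest work follows another route. Guo et al.~\cite{GGHNW} introduced
the representation of small feedback vertex sets by families of disjoint
sets to be hit. Saito and Tamura~\cite{ST} compute a relaxed form, called a
$k$-product list, in time $13^kn^{O(1)}$. Kundu et al.~\cite{KNRSSS} combine
such families with a subset-sum table to find feedback vertex sets of exact
weight, with exponential factor $17^k$. Either of the last two algorithms,
followed by a table of colour counts, gives Theorem~\ref{thm:main} with a
better base than ours. Our algorithm has the same two stages, and our
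contribution is a simpler first stage. The earlier constructions call a
separate algorithm to obtain one feedback vertex set, guess its intersection
with the solution, and solve the resulting disjoint problem on a contracted
graph. In~\cite{ST,KNRSSS} this takes several reduction and branching rules
and a measure analysis. Here Lemma~\ref{lem:prefix} replaces all of these
steps.

Edge counts like those in Lemma~\ref{lem:prefix} underlie the randomized
algorithms of Becker et al.~\cite{BBG} and of~\cite{KNRSSS}, and the
textbook rule of branching on the $3k$ vertices of largest
degree~\cite{book}. The idea of replacing such sampling by deterministic
branching on the degree sequence is due to Fomin et al.~\cite{FLMS}, who
guess the solution inside a group of vertices of similar degree.
Cao~\cite{Cao} branches on a vertex of largest degree and analyses this by a
charging argument. We have not seen the prefix statement of
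Lemma~\ref{lem:prefix}, which needs neither degree classes nor charging,
elsewhere.

The branching for Theorem~\ref{thm:vc} is the standard one~\cite{book}, also
used in~\cite{AMMP}. The proof of Theorem~\ref{thm:tw} adapts the
determinant method of~\cite{BCKN}, in an algebraic form close to that of
W{\l}odarczyk~\cite{Wlo}. We claim no new technique for these two theorems.

\section{Preliminaries}\label{sec:prelim}

Graphs are finite, simple and undirected. We write $[r]=\{1,\dots,r\}$ and
$V=V(G)$, and $c_i(S)$ is the number of vertices of colour $i$ in $S$. Every
vertex has a colour, so a $\T$-fair set has at most $k$ vertices. We assume
that every $k_i\le n$, as otherwise the answer is \textsc{No}. Thus
$k\le nt$ and $K\le(n+1)^t$.

For $S\subseteq V$ let $x^S=\prod_i x_i^{c_i(S)}$, and abbreviate
$x^{\{v\}}$ to $x^v$. Then $S$ is $\T$-fair exactly when $x^S$ equals
$x^\T=\prod_i x_i^{k_i}$. To compute the coefficient of $x^\T$ in a sum or
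product of polynomials, we may discard every monomial that does not divide
$x^\T$. So we store a polynomial as a table of $K$ coefficients. A
\emph{table operation} is an addition, a subtraction, or a multiplication by
a monomial. It takes time $O(K(n+t))$ when the coefficients have $O(n)$
bits.

\section{$\T$-Fair Vertex Cover}

In this section we prove Theorem~\ref{thm:vc}. For an induced subgraph $H$
of $G$, let $Z(H)$ be the sum of $x^S$ over all vertex covers $S$ of $H$. It
equals $1$ if $H$ has no vertices. A vertex cover either contains a given
vertex $v$, or avoids $v$ and contains all its neighbours. Hence
\begin{equation}\label{eq:vc}
 Z(H)=x^{v}\,Z(H-v)+x^{N_H(v)}\,Z(H-N_H[v]).
\end{equation}
We want the coefficient of $x^\T$ in $Z(G)$.

\paragraph{The branching.}
Starting from $Z(G)$, expand terms $x^AZ(H)$ by~\eqref{eq:vc} on vertices of
degree at least three. Drop a term when $|A|>k$, since it then contributes
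nothing to $x^\T$. Each expansion adds one vertex to $A$ in one branch and
at least three in the other. As $1.4656^3>1.4656^2+1$, the search tree has
$O(1.4656^k)$ nodes.

\paragraph{The base case.}
In each surviving term, the components of $H$ are paths and cycles. List the
vertices component by component, in order along each path or cycle.
Apply~\eqref{eq:vc} always to the first remaining vertex. Its remaining
neighbours can only be the next vertex and, for an intact cycle, the last
vertex of that cycle. So every graph that arises is induced by a suffix of
the list, possibly without the last vertex of the component in which the
suffix starts. There are at most $2n+1$ such graphs. Evaluating each once
gives $Z(H)$ in $O(n)$ table operations.

\paragraph{Analysis of the running time.}
All coefficients are at most $2^n$, so each node of the search tree takes
time $O(nK(n+t))=O(n^2tK)$. This proves Theorem~\ref{thm:vc}.

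\section{$\T$-Fair Feedback Vertex Set}

\subsection{Parameterization by the Total Colour Budget}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. Let $H$ be a nonempty graph
of minimum degree at least two. We partition $V(H)$ into \emph{pieces}. Each
vertex of degree at least three is a piece by itself. The other pieces are
the vertex sets of the components of the subgraph induced by the vertices of
degree two. A cycle through a vertex of degree two uses both of its edges,
so
\begin{equation}\label{eq:whole}
 \text{a cycle of $H$ that meets a piece contains the whole piece.}
\end{equation}
Let $e(P)$ be the number of edges with at least one end in the piece $P$.
The \emph{weight} of $P$ is $e(P)-|P|$. It is $\deg(v)-1$ for a vertex $v$
of degree at least three, $1$ for a path of vertices of degree two, and $0$
for a cycle of such vertices.

\begin{lemma}\label{lem:prefix}
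Let $P_1,\dots,P_s$ be the pieces of $H$, with weights
$w_1\ge\dots\ge w_s$. For every feedback vertex set $S$ of $H$ there is an
$r\in[s]$ such that $S$ meets at least $r/7$ of the pieces
$P_1,\dots,P_r$.
\end{lemma}

\begin{proof}
Let $I$ be the set of indices of the pieces that $S$ meets, and let
$d=|E(H)|-|V(H)|$. If $I=[s]$, take $r=1$. Otherwise, deleting the pieces
indexed by $I$ leaves a nonempty forest, which has fewer edges than
vertices. Thus
$|E(H)|-\sum_{i\in I}e(P_i)<|V(H)|-\sum_{i\in I}|P_i|$, that is,
\[
 \sum_{i\in I}w_i>d .
\]
The sum $\sum_{i=1}^s e(P_i)$ counts the edges inside pieces once and the
edges between pieces twice. An edge between pieces has an end of degree at
least three, so the number of these edges is at most
\[
 \sum_{v:\,\deg(v)\ge3}\deg(v)\le3\sum_{v\in V(H)}(\deg(v)-2)=6d .
\]
Hence $\sum_{i=1}^s w_i\le|E(H)|+6d-|V(H)|=7d$. Put $w_{s+1}=0$. Summation
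by parts gives
\[
 0<7\sum_{i\in I}w_i-\sum_{i=1}^s w_i
  =\sum_{r=1}^s(w_r-w_{r+1})\bigl(7\,|I\cap[r]|-r\bigr).
\]
Every $w_r-w_{r+1}$ is nonnegative, so $7\,|I\cap[r]|>r$ for some $r$.
\qed
\end{proof}

\paragraph{Description of the algorithm.}
We try every string $\sigma\in\{0,1\}^{7k}$ with at most $k$ ones. For each
string, start with $H=G$ and $\cP=\emptyset$. Repeat the round consisting of
Steps~1--3 as long as $H$ has a cycle, and then perform Step~4.

\begin{description}
\item[Step 1.] Delete vertices of degree at most one from $H$ until none is
left. Sort the pieces of $H$ by nonincreasing weight, breaking ties by a
fixed rule.
\item[Step 2.] Visit the pieces in this order. For each one, read the next
unread bit of $\sigma$, and mark the piece if the bit is $1$. Stop after the
first visit at which at least a seventh of the pieces visited in this round
are marked. If the pieces or the bits run out before that, abandon $\sigma$.
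\item[Step 3.] Add the marked pieces to $\cP$, and delete their vertices
from $H$.
\item[Step 4.] Return \textsc{Yes} if some $\T$-fair subset of $V$ meets
every member of $\cP$.
\end{description}
If no string leads to \textsc{Yes}, we return \textsc{No}. The members of
$\cP$ are disjoint, because each is deleted when it is added.

\begin{lemma}\label{lem:correct}
The algorithm is correct.
\end{lemma}

\begin{proof}
Suppose that Step~4 is reached and that a set $S$ meets every member of
$\cP$. Let $C$ be a cycle of $G$. The final graph $H$ is acyclic, so there
is a first deletion that removes a vertex of $C$. It does not occur in
Step~1, since until then all vertices of $C$ have degree at least two. So
$C$ meets a marked piece. By~\eqref{eq:whole} it contains that piece, and
therefore a vertex of $S$. Thus $S$ is a feedback vertex set, and every
answer \textsc{Yes} is correct.

Conversely, let $S$ be a $\T$-fair feedback vertex set, so that $|S|\le k$.
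Run the rounds, and supply the bit $1$ exactly when $S$ meets the piece
being visited. As $S\cap V(H)$ is a feedback vertex set of $H$,
Lemma~\ref{lem:prefix} shows that Step~2 always stops without running out of
pieces. The marked pieces are disjoint and all meet $S$, so there are at
most $k$ of them in total. Each round reads at most seven bits per piece
that it marks, so at most $7k$ bits are read. Padded with zeros, these bits
form one of the strings that we try. For that string, $S$ passes the test in
Step~4.
\qed
\end{proof}

\begin{lemma}\label{lem:time}
The algorithm can be implemented in time $18^kK(n+t)^{O(1)}$.
\end{lemma}

\begin{proof}
If $7k$ independent bits each equal $1$ with probability $1/7$, then every
string with at most $k$ ones has probability at least $(1/7)^k(6/7)^{6k}$.
So we try at most $(7^7/6^6)^k\le18^k$ strings. For each string the rounds
take polynomial time, since every completed round deletes a vertex.

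For Step~4, let $F_X=\prod_{v\in X}(1+x^v)=\sum_{S\subseteq X}x^S$, and let
$R$ be the set of vertices of $G$ in no member of $\cP$. The members of
$\cP$ are disjoint, so
\begin{equation}\label{eq:product}
 F_R\prod_{P\in\cP}(F_P-1)
 =\sum_{S\subseteq V:\ S\text{ meets every }P\in\cP}x^S .
\end{equation}
Step~4 asks whether the coefficient of $x^\T$ here is nonzero. To multiply a
table $f$ by $F_P-1$, multiply it by the binomials $1+x^v$ one at a time and
then subtract $f$. The whole product takes $O(n)$ table operations, with
coefficients at most $2^n$.
\qed
\end{proof}

Theorem~\ref{thm:main} follows from Lemmas~\ref{lem:correct}
and~\ref{lem:time}.

\subsection{Parameterization by Treewidth}

In this section we prove Theorem~\ref{thm:tw}. As in~\cite{AMMP,book}, a
nice tree decomposition has empty bags at the root and the leaves. Each
non-leaf node introduces a vertex, forgets a vertex, introduces an edge with
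both ends in its bag, or joins two children with the same bag. Each edge is
introduced exactly once.

\paragraph{An algebraic test for forests.}
We work in the exterior algebra over $\mathbb{Z}[x_1,\dots,x_t]$ with
generators $\xi_v,\eta_v$ for $v\in V$. The generators anticommute and
square to zero, so elements of even degree are central. A basis is given by
the products $\prod_v m_v$, taken in a fixed order of $V$, with
$m_v\in\{1,\xi_v,\eta_v,\xi_v\eta_v\}$. Let $\tau_v$ be the linear map that
removes the factor $m_v$ if it is $1$ or $\xi_v\eta_v$, and otherwise sends
the basis element to $0$. These maps commute, and
\begin{equation}\label{eq:local}
 \tau_v(fg)=\tau_v(f)\,g
 \quad\text{whenever $g$ involves neither $\xi_v$ nor $\eta_v$.}
\end{equation}
Let $\tau_X$ be the composition of the maps $\tau_v$ with $v\in X$. For an
edge $e=uv$ put $g_e=(\xi_u-\xi_v)(\eta_u-\eta_v)$, and for an edge set $F$
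put $g_F=\prod_{e\in F}g_e$.

\begin{lemma}\label{lem:forest}
The integer $\tau_V(g_F)$ is positive if $F$ is acyclic, and zero otherwise.
\end{lemma}

\begin{proof}
Let $M$ be the signed vertex--edge incidence matrix of $(V,F)$, and let
$M_I$ consist of its rows in $I$. Let $\xi_I$ and $\eta_I$ be the ordered
products of the corresponding generators. Moving the $\xi$-factors of $g_F$
to the left and expanding gives
\[
 g_F=\varepsilon\sum_{|I|=|J|=|F|}\det M_I\,\det M_J\;\xi_I\eta_J,
 \qquad \varepsilon=(-1)^{\binom{|F|}{2}} .
\]
The map $\tau_V$ kills the terms with $I\ne J$, and
$\varepsilon\xi_I\eta_I=\prod_{v\in I}\xi_v\eta_v$. Hence
$\tau_V(g_F)=\sum_I(\det M_I)^2$. This is nonzero exactly when the columns
of $M$ are independent, that is, when $F$ is acyclic.
\qed
\end{proof}

So $G$ has a $\T$-fair feedback vertex set if and only if $x^\T$ has a
nonzero coefficient in $\Phi=\sum_{S\subseteq V}x^S\,\tau_V(g_{E(G-S)})$.

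\paragraph{The dynamic program.}
For a node $y$ with bag $B_y$, let $D_y$ be the set of vertices forgotten in
the subtree of $y$. Let $E_y(X)$ be the set of edges that are introduced in
this subtree and have no end in $X$. For $A\subseteq B_y$ define
\[
 f_y(A)=\sum_{S\subseteq D_y}x^S\,\tau_{D_y}\bigl(g_{E_y(A\cup S)}\bigr).
\]
This element is even and involves only the generators of $B_y$. It equals
$1$ at a leaf and $\Phi$ at the root. If $y$ has the child $z$, or the
children $z$ and $z'$, then
\[
 f_y(A)=
 \begin{cases}
 f_z(A\setminus\{v\}) & \text{if $y$ introduces the vertex $v$,}\\
 \tau_v\bigl(f_z(A)+x^vf_z(A\cup\{v\})\bigr) & \text{if $y$ forgets $v$,}\\
 f_z(A) & \text{if $y$ introduces an edge with an end in $A$,}\\
 f_z(A)\,g_e & \text{if $y$ introduces an edge $e$ with no end in $A$,}\\
 f_z(A)\,f_{z'}(A) & \text{if $y$ is a join node.}
 \end{cases}
\]
The first three cases follow from the definition, and the last two
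from~\eqref{eq:local}. Indeed, a newly introduced edge has no end in $D_y$.
At a join node, $D_y$ is the disjoint union of $D_z$ and $D_{z'}$, and each
edge of the subtree is introduced on exactly one side and has no end
forgotten on the other.

\paragraph{Analysis of the running time.}
There are at most $2^{\omega+1}\ell$ entries. Each consists of at most
$4^{\omega+1}K$ integers of absolute value at most $2^n4^{|E(G)|}$.
Multiplying term by term computes an entry in time
$16^\omega K^2(n+t)^{O(1)}$. This gives the bound for \FFVS.

For \FVC, replace every $g_e$ by $0$. Then $\Phi=Z(G)$, and the entries are
ordinary polynomials. No subtraction occurs, so it suffices to record which
coefficients are nonzero. Each entry then takes time $O(\omega+tK^2)$. This
completes the proof of Theorem~\ref{thm:tw}.

\subsection{Relaxed Budgets}

For $0\le\alpha\le1\le\beta$, a set $S$ is called
\emph{$(\alpha,\beta)$-$\T$-fair} in~\cite{AMMP} if $|S|\le k$ and
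$\alpha k_i\le c_i(S)\le\beta k_i$ for every $i$. The algorithm of
Section~\ref{sec:main} handles this variant as well.

\begin{corollary}
For fixed rationals $0\le\alpha\le1\le\beta$, we can decide in time
$(18(\beta+1))^k(n+t)^{O(1)}$ whether $G$ has an
$(\alpha,\beta)$-$\T$-fair feedback vertex set.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:correct} uses fairness only through $|S|\le k$
and the test in Step~4, so only that test changes. Give every vertex one
extra colour, whose exponent in~\eqref{eq:product} records $|S|$. Keep this
exponent up to $k$ and the exponent of $x_i$ up to
$\lfloor\beta k_i\rfloor$. Return \textsc{Yes} if some kept monomial with a
nonzero coefficient satisfies all the lower bounds. The table has at most
$(k+1)\prod_i(\beta k_i+1)\le(k+1)(\beta+1)^k$ entries.
\qed
\end{proof}

\section{Conclusion}

The single-exponential bound for \FFVS{} comes down to one count of edges,
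one summation by parts and one product of polynomials. Steps~1--3 never look
at the colours. They compute a $k$-product list in the sense of~\cite{ST},
and so can also be used in the other applications of such lists. Our base
$18$ is larger than the base $13$ obtained there, and it would be
interesting to close this gap with an equally short argument.

\end{document}
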